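# Multi-Play Combinatorial Semi-Bandits with Random Mean Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-play combinatorial semi-bandit (MP-CSB), an action places up to $M$ units, such as trucks, on $d$ arms, and every unit reports its own loss. We ask how large the expected regret is when the mean losses are random, and how much of it is due to the number of units.

Suppose each mean has conditional density at most $\phi$. For transport and knapsack problems, we give an algorithm that needs no prior and has regret $O(M)+\tilde O(\phi d)$ at every horizon. On every binary action set its regret is $\tilde O(\phi d)$, with no factor of the action size. We also prove a finite-time polylogarithmic Bayes regret bound for combinatorial Thompson sampling on arbitrary integer action sets. On transport problems this sampler can lose a factor $\sqrt d$, which a rounding step recovers. A lower bound shows that the rate $M+\phi d$ is optimal up to logarithmic factors.

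## 1 Introduction

Combinatorial semi-bandits model repeated optimization with unknown costs, where only the costs of the chosen components are revealed. Nakamura, Kuroki and Chen (2025) extended the model from binary to integer actions. Their main example is a transport plan in which each truck carries a sensor, and they consider fleets as large as $10^{10}$.

Their stochastic bounds concern fixed means and scale with inverse gaps. For their Thompson sampler, GenCTS, the bound also scales with the square of the largest multiplicity. Yet random means appear twice in their work: GenCTS starts from a uniform prior, and the experiments draw the cost matrix at random. Averaging their bounds gives nothing, because an inverse gap has infinite mean already for two arms. We therefore ask:

> On a random instance, what does learning cost, and how much of that cost is due to the size of the fleet?

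We show that the fleet costs a constant number of rounds of maximal regret. Everything else costs a polylogarithmic amount **per arm**, however many arms an action uses and however many actions are nearly optimal.

We analyze two kinds of algorithm. The first is Thompson sampling with a correct Beta prior, in the form of GenCTS and of a rounded variant, RoundCTS. The second, GenMED, uses no prior and allows dependent means. Table 1 lists the bounds.

Both analyses rest on one inequality (Appendix A). Perturb the objective by $\epsilon\sum_i\zeta_i\sqrt{y_i}$, where $\zeta$ is Gaussian and $y$ ranges over mixtures of actions. With random means, the expected optimum moves by only $\tilde O(\epsilon^2\phi d)$. The square root matches the noise of an arm that is sampled in proportion to $y_i$.

**Table 1.** Expected regret under random means. The notation is defined in Section 2.

| Reference | Action set | Needs the prior | Regret |
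|---|---|---|---|
| Russo and Van Roy (2016) | binary | yes | $\tilde O(\sqrt{MdT})$ |
| Wagenmaker et al. (2021), averaged | binary | no | $\tilde O(\phi d(d+\bar\gamma))$ |
| **GenCTS** (new analysis) | any | yes | $O(W+\phi d\Lambda^3)$ |
| **RoundCTS** | transport | yes | $O(M+\phi d\Lambda^3)$ |
| **GenMED** | any | no | $O(W\Lambda^2+\phi d\Lambda^4)$ |
| **GenMED** | binary | no | $O(\phi d\Lambda^4)$ |
| **GenMED** | transport, knapsack | no | $O(M+\phi d\Lambda^4)$ |

## 2 Preliminaries

This section fixes the model, the regimes and the applications. It then reviews earlier work and states our lower bound.

### 2.1 The MP-CSB Problem

Let $\mathcal A\subset\mathbb Z_{\ge0}^d$ be finite with $|\mathcal A|\ge2$, and let $\mathcal X=\operatorname{conv}\mathcal A$. Assume $n_i:=\max_{a\in\mathcal A}a_i\ge1$ for each arm $i$. For a horizon $T$, put
$$n=\max_i n_i,\qquad W=\sum_i n_i,\qquad M=\max_{a\in\mathcal A}\|a\|_1,\qquad \delta=1/T,\qquad \Lambda=\log(e+WT).$$
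Thus $M\le W$, and $W=d$ for binary actions. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides powers of $\Lambda$.

Arm $i$ has a loss distribution on $[0,1]$ with mean $\ell_i$. In round $t$ the player chooses $a(t)\in\mathcal A$. She then observes and pays $a_i(t)$ samples from each arm $i$. Given the distributions, all samples are independent.

Let $a^*(\theta)$ minimize $\langle\theta,a\rangle$ over $\mathcal A$, with ties broken in a fixed order. Adding two optimality inequalities shows that $a_i^*(\theta)$ is nonincreasing in $\theta_i$. The gap of $y\in\mathcal X$ and the regret are
$$\Delta(y)=\langle\ell,y-a^*(\ell)\rangle\in[0,M],\qquad R_T=\mathbb E\sum_{t=1}^T\Delta(a(t)).$$

### 2.2 Considered Regimes

In the *stochastic regime*, the distributions are fixed.

In the *$\phi$-smoothed regime*, they are drawn before the game, and $R_T$ also averages over this draw. We assume only that each $\ell_i$ has conditional density at most $\phi$ given the other means. Necessarily $\phi\ge1$. The stochastic experiment of Nakamura et al. has $\phi=2.5$.

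The *Beta regime* is the special case of independent $\ell_i\sim\mathrm{Beta}(p_i,q_i)$ with known $p_i,q_i\ge1$. The uniform prior of GenCTS has $\phi=1$.

### 2.3 Typical Applications

**Transport.** Actions are nonnegative integer matrices with prescribed row sums (supplies) and column sums (demands). Here $M$ is the number of trucks. Every $x\in\mathcal X$ is the mean of a random action with $a_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ for all $i$, and such an action can be sampled in polynomial time (Gandhi et al., 2006). We call it a *rounding* of $x$.

**Knapsack.** Here $\mathcal A=\{a\in\mathbb Z_{\ge0}^d:\langle w,a\rangle\le B\}$ with $0<w_i\le B$. Profits are treated as losses in $[-1,0]$. Section 4 and its proofs hold unchanged for this range.

### 2.4 Related Works

For ordinary bandits with a smooth prior, Lai (1987) showed that the optimal Bayes regret has order $\log^2T$. Atsidakou et al. (2023) gave finite-time versions for upper confidence algorithms and left Thompson sampling open. Their bound for linear bandits contains the mean of a truncated inverse minimum gap. The standard Bayesian bound for combinatorial Thompson sampling has order $\sqrt T$ (Russo and Van Roy, 2016).

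Polylogarithmic dependence on $T$ alone follows from known tools. For binary actions, the isolation lemma gives $\Pr(\Delta_{\min}\le\epsilon)=O(\phi d\epsilon)$ (Mulmuley et al., 1987; Beier and Vöcking, 2006). Röglin and Vöcking (2007) treat integer programs. One can integrate a gap-dependent bound against this estimate. For example, Wagenmaker et al. (2021) prove regret $\tilde O((d+\bar\gamma)/\Delta_{\min}+dM)$, where $\bar\gamma=O(dM\log d)$ is a squared Gaussian width. This yields the second row of Table 1, which is at least quadratic in $d$.

The gap-dependent analysis of Thompson sampling (Wang and Chen, 2018) has an additive term exponential in the action size, and exponential regret does occur on fixed instances (Zhang and Combes, 2021). Our proofs avoid inverse gaps entirely.

### 2.5 Discussion on the Optimality

**Theorem 2.1.** *Let $K$ be even. Consider transport from two suppliers with $nK/2$ trucks each to $K$ demanders with demand $n$ each, so that $d=2K$ and $M=nK$. Let the losses be Bernoulli, with independent means uniform on the interval of length $1/\phi$ centered at $1/2$. Every policy has*
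$$R_T=\Omega\Big(\frac M\phi+\phi d\log_+^2\frac{nT}{64\phi^2}\Big).$$

The proof is in Appendix D. The uniform prior is $\phi$-smoothed for every $\phi\ge1$, so in the worst case over the smoothed regime the first term may be replaced by $M$. For $nT\ge\max\{d,(8\phi)^4\}$, RoundCTS is therefore optimal on this family within one logarithmic factor under the uniform prior. GenMED is optimal over the smoothed regime within two.

## 3 Thompson Sampling Algorithms

This section treats the Beta regime.

**Technical Assumptions.** As in GenCTS, each observed loss $L$ is replaced by a Bernoulli$(L)$ variable. Let $\mathcal F_t$ be generated by the actions and these bits before round $t$. Given $\mathcal F_t$, the means are independent Beta variables. Put $x(t)=\mathbb E[a^*(\ell)\mid\mathcal F_t]$.

For $b\in[1,\infty)^d$, call a policy *$b$-matching* if it chooses $a(t)$ from $\mathcal F_t$ and fresh randomness, with
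$$\mathbb E[a(t)\mid\mathcal F_t]=x(t),\qquad \operatorname{Var}(a_i(t)\mid\mathcal F_t)\le b_i\,x_i(t).$$

**Algorithm.** GenCTS draws $\theta$ from the posterior and plays $a^*(\theta)$. Since $a_i^2\le n_ia_i$, it is $b$-matching with $b_i=n_i$. For transport problems we add a rounding step.

> **Algorithm 1: RoundCTS, with parameter $k$.** In each round:
> 1. Draw independent posterior samples $\theta^1,\dots,\theta^k$.
> 2. Play a rounding of $\bar a=\frac1k\sum_j a^*(\theta^j)$.
> 3. Update the posterior.

Rounding adds variance at most $\bar a_i$ to coordinate $i$. Hence RoundCTS is $b$-matching with $b_i=1+n_i/k$.

**Regret Analysis.**

**Theorem 3.1.** *In the Beta regime, for every action set, every $b$-matching policy and every $1\le t_0\le T$,*
$$\sum_{t=t_0}^T\mathbb E\,\Delta(a(t))\le 6M(5/6)^{t_0-1}+12\|b\|_1+2d+1632\,\phi d\Lambda^2(1+\log T).$$

**Corollary 3.2.** *GenCTS has $R_T=O(W+\phi d\Lambda^3)$ on every action set. On transport problems, RoundCTS with $k=\lceil W/M\rceil$ has $R_T=O(M+\phi d\Lambda^3)$. With $k=n$, all rounds after the first $O(\log M)$ together cost $O(\phi d\Lambda^3)$.*

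In particular, ordinary combinatorial Thompson sampling has Bayes regret $O(d\Lambda^3)$ under the uniform prior, on every binary action set.

For integer actions, GenCTS plays only vertices of $\mathcal X$, so it may test a new road with a whole convoy. The next result shows that its term $W$ cannot be removed.

**Proposition 3.3.** *Take $K\ge32$ suppliers and $K$ demanders, all with supply or demand $n$, and the uniform prior. For $T\ge K/32$, GenCTS has $R_T\ge W/400=M\sqrt d/400$.*

## 4 Generalized Experimental Design Algorithm

This section introduces GenMED, which knows neither the prior nor $\phi$.

**Technical Assumption for GenMED.** We need to realize a fractional plan over several rounds. Say that $\mathcal A$ has *granularity* $b\in[1,\infty)^d$ if the following holds. For every $x\in\mathcal X$ and even $t$, there is a random schedule of $t$ actions whose sum $N$ satisfies
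$$\|\mathbb EN-tx\|_1\le2\|b\|_1,\qquad \Pr\Big(N_i<\frac{tx_i}8\Big)\le e^{-tx_i/(16b_i)}\ \text{ whenever }tx_i\ge16b_i.\tag{1}$$

**Lemma 4.1.** *Every action set has granularity $(n_i)_i$. Transport and knapsack problems have granularity $(1,\dots,1)$.*

**Algorithm.** Like RegretMED (Wagenmaker et al., 2021), the algorithm works in epochs and balances an estimated gap against a Gaussian supremum. Let $\beta=c_0\sqrt\Lambda$ for a sufficiently large absolute constant $c_0$. Given an estimate $\hat\ell$ and an epoch length $t$, define
$$\hat\Delta(y)=\langle\hat\ell,y-a^*(\hat\ell)\rangle,\qquad s_i(x)=\frac{\beta}{\sqrt{t(x_i+\delta)}},$$
$$\Psi(x)=\hat\Delta(x)+\mathbb E_{\xi\sim N(0,I)}\max_{a\in\mathcal A}\Big\{\sum_i\big(s_i(x)\xi_i+b_is_i(x)^2\big)a_i-\hat\Delta(a)\Big\}.\tag{2}$$
The Gaussian term represents sampling noise. The term $b_is_i^2$ covers arms that the schedule may miss.

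> **Algorithm 2: GenMED.** Set $\hat\ell=0$. For $k=1,2,\dots$, until round $T$:
> 1. Let $x$ minimize (2) over $\mathcal X$, with $t=2^k$.
> 2. Draw a schedule satisfying (1) and play it.
> 3. Let $\hat\ell_i$ be the average of this epoch's samples from arm $i$, or $0$ if there are none.

**Computational complexity.** There are $O(\Lambda)$ design problems. Each is convex: the expectation in (2) is convex and nondecreasing in $s\ge0$, and $s_i(x)$ is convex. A stochastic subgradient takes one call to the linear optimization oracle. We analyze exact minimization and do not bound the running time.

**Regret Analysis.**

**Theorem 4.2.** *Suppose $\mathcal A$ has granularity $b$. In the $\phi$-smoothed regime, GenMED has*
$$R_T=O\big(M+\|b\|_1\Lambda^2+\phi d\Lambda^4\big).$$
*In the stochastic regime, it has $R_T=O\big(M+\|b\|_1\Lambda^2+\Lambda\sqrt{dMT}\big)$ on every instance.*

By Lemma 4.1, the first bound is $O(M+\phi d\Lambda^4)$ for both applications.

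## 5 Conclusion

With random means, transport and knapsack problems can be learned with regret $O(M)+\tilde O(\phi d)$, and every binary semi-bandit with regret $\tilde O(\phi d)$. The exact power of the logarithm remains open. So does the question of whether the prior-free bound is attainable with one oracle call per round.

## References

- Atsidakou, Kveton, Katariya, Caramanis, Sanghavi (2023). Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*.
- Beier, Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*
- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- Chatterjee (2014). *Superconcentration and Related Topics*. Springer.
- Gandhi, Khuller, Parthasarathy, Srinivasan (2006). Dependent rounding and its applications to approximation algorithms. *J. ACM*.
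- Karp (1987). An upper bound on the expected cost of an optimal assignment. In *Discrete Algorithms and Complexity*.
- Lai (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*
- Lattimore, Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- Ledoux, Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Mulmuley, Vazirani, Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica*.
- Nakamura, Kuroki, Chen (2025). Multi-play combinatorial semi-bandit problem. arXiv:2509.09933.
- Nelson (1973). The free Markoff field. *J. Funct. Anal.*
- Röglin, Vöcking (2007). Smoothed analysis of integer programming. *Math. Program.*
- Russo, Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Wagenmaker, Katz-Samuels, Jamieson (2021). Experimental design for regret minimization in linear bandits. *AISTATS*.
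- Wang, Chen (2018). Thompson sampling for combinatorial semi-bandits. *ICML*.
- Zhang, Combes (2021). On the suboptimality of Thompson sampling in high dimensions. *NeurIPS*.

## Appendix A. Common Analysis

### A.1 Gaussian Facts and Notation

Let $\xi$ and $\zeta$ be independent standard Gaussian vectors, independent of everything else. Write $P_\rho h(\zeta)=\mathbb E_\xi\, h(\rho\zeta+\sqrt{1-\rho^2}\,\xi)$. Then $P_\rho P_{\rho'}=P_{\rho\rho'}$ and $\partial_iP_\rho h=\rho P_\rho\partial_ih$. We use three published results.

- **(F1)** For $0\le\rho\le1$, $\|P_\rho h\|_2\le\|h\|_{1+\rho^2}$ in Gaussian norms (Nelson, 1973).
- **(F2)** Suppose a law on an interval has density $e^{-V}$ with $V''\ge\nu>0$. Then it is the image of $N(0,1)$ under a monotone $\nu^{-1/2}$-Lipschitz map (Caffarelli, 2000).
- **(F3)** For every seminorm, centered Gaussian vector $G$ and $p\ge1$, we have $(\mathbb E\|G\|^p)^{1/p}\le C_1\sqrt p\,\mathbb E\|G\|$, with $C_1$ absolute (Ledoux and Talagrand, 1991, Chapter 3).

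Put $f(y)=2\sqrt{y+\delta}$ and
$$\Gamma_\epsilon(\ell)=\mathbb E_\zeta\max_{y\in\mathcal X}\Big\{\epsilon\sum_i\zeta_if(y_i)-\Delta(y)\Big\}\ge0.$$

### A.2 A Square-Root Isolation Lemma

As in the classical isolation lemma, we expose one mean at a time.

**Lemma A.1.** *For every $\ell$, $\Gamma_\epsilon(\ell)\le2\epsilon\sqrt{dM}$. In the $\phi$-smoothed regime, $\mathbb E\,\Gamma_\epsilon(\ell)\le\epsilon^2\phi d\Lambda/2$.*

*Proof.* For the first claim, replace $f(y_i)$ by $f(y_i)-f(0)\in[0,2\sqrt{y_i}]$. This leaves the expectation unchanged, and Cauchy–Schwarz gives the bound.

For the second claim we begin in one dimension. Fix a finite $Y\subset[0,n_i]$ and a function $c:Y\to\mathbb R$, and let
$$V(u,z)=\max_{y\in Y}\{zf(y)-uy+c(y)\}.$$
For each $z$, the maximizer $y(u,z)$ is unique except at finitely many $u$. Define
$$G(z)=\int_{\mathbb R}\big[f(y(u,z))-f(y(u,0))\big]\,du.$$
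For bounded $z$ the integrand vanishes at large $|u|$. Hence $G$ is continuous by dominated convergence.

Let $y_0>\dots>y_k$ be the successive unique maximizers as $u$ increases. The set of $(u,z)$ at which a given $y$ is the unique maximizer is convex, so $y$ belongs to this list for an interval of values of $z$. The list is therefore locally constant outside finitely many $z$. The switch from $y_{j-1}$ to $y_j$ occurs at a point $u$ whose derivative in $z$ is $(f(y_{j-1})-f(y_j))/(y_{j-1}-y_j)$. By Cauchy–Schwarz,
$$0\le G'(z)=\sum_j\frac{(f(y_{j-1})-f(y_j))^2}{y_{j-1}-y_j}\le\int_0^{n_i}f'(y)^2\,dy=\log(1+n_iT)\le\Lambda.$$
Since $\partial_zV=f(y(u,z))$ almost everywhere, Fubini's theorem gives
$$\int_{\mathbb R}\big[V(u,z)-V(u,0)-zf(y(u,0))\big]\,du=\int_0^zG\le\Lambda z^2/2.$$
The integrand on the left is nonnegative. So if $U$ is bounded, has density at most $\phi$ and is independent of $\zeta_i$, then
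$$\mathbb E\,V(U,\epsilon\zeta_i)-\mathbb E\,V(U,0)\le\epsilon^2\phi\Lambda/2.\tag{3}$$

Now take a finite set $\mathcal X'$ with $\mathcal A\subset\mathcal X'\subset\mathcal X$, and put
$$V_i=\max_{y\in\mathcal X'}\Big\{\epsilon\sum_{j\le i}\zeta_jf(y_j)-\langle\ell,y\rangle\Big\}.$$
Condition on $(\ell_j)_{j\ne i}$ and $(\zeta_j)_{j<i}$, and maximize first over the coordinates other than $i$. Then $V_i=V(\ell_i,\epsilon\zeta_i)$ and $V_{i-1}=V(\ell_i,0)$ for a function $V$ of the above form. Summing (3) gives $\mathbb E[V_d-V_0]\le\epsilon^2\phi d\Lambda/2$. Finally, let $\mathcal X'$ increase to a dense subset of $\mathcal X$ and apply monotone convergence. ∎

### A.3 Correlation of an Action with Its Noise

The next lemma holds for each fixed $\ell$. We may therefore apply it to rules that were selected adaptively from the data. The use of hypercontractivity is inspired by the chaos arguments in Chatterjee (2014).

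**Lemma A.2.** *Let $g:\mathbb R^d\to\mathcal X$ be measurable, with $g_i$ nondecreasing in $\xi_i$. Put $x=\mathbb E g(\xi)$ and $c_i=\mathbb E[\xi_ig_i(\xi)]$. For every $\ell$ and $\epsilon>0$,*
$$\frac{\epsilon}{\sqrt{17\Lambda}}\sum_{i:\,c_i\ge\sqrt2\delta}\frac{c_i}{\sqrt{x_i+\delta}}\le\Delta(x)+\Gamma_\epsilon(\ell).$$

*Proof.* Let $\kappa=\Lambda^{-1/2}$ and $y=P_{\kappa/\sqrt2}\,g$. Then $y(\zeta)\in\mathcal X$ and $\mathbb Ey=x$, so
$$\epsilon\sum_i\mathbb E[\zeta_if(y_i)]\le\Delta(x)+\Gamma_\epsilon(\ell).\tag{4}$$

Fix $i$, and put $u=P_{1/\sqrt2}\,g_i$ and $v=\partial_iu$. We have $v(\zeta)=\mathbb E_\xi[\xi_i\,g_i((\zeta+\xi)/\sqrt2)]$. By monotonicity, both $u$ and $v$ take values in $[0,n_i]$. Their means are $x_i$ and $c_i/\sqrt2$. Since $y_i=P_\kappa u$, Gaussian integration by parts gives
$$\mathbb E[\zeta_if(y_i)]=\kappa\,\mathbb E\frac{P_\kappa v}{\sqrt{P_\kappa u+\delta}}\ge0.$$

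Let $p=1+1/\Lambda$. If $0\le h\le n_i$, $\mathbb Eh\le m$ and $m\ge\delta$, then
$$\mathbb Eh^p\le m^p(n_i/m)^{1/\Lambda}\le e\,m^p.$$
Suppose $c_i\ge\sqrt2\delta$, so that $\mathbb Ev\ge\delta$. Cauchy–Schwarz and (F1) yield
$$\mathbb E[P_\kappa v\,P_\kappa u]\le\|v\|_p\|u\|_p\le e^2(x_i+\delta)\,\mathbb Ev.$$
Jensen's inequality, under the probability density $P_\kappa v/\mathbb Ev$, now gives
$$\mathbb E[\zeta_if(y_i)]\ge\frac{\kappa\,\mathbb Ev}{\sqrt{(e^2+1)(x_i+\delta)}}\ge\frac{c_i}{\sqrt{17\Lambda(x_i+\delta)}}.$$
Substitute this in (4) and drop the remaining terms, which are nonnegative. ∎

## Appendix B. Proof of Theorem 3.1

### B.1 Notation

Let $r_t=\mathbb E\Delta(a(t))$, running the policy for one extra round to define $r_{T+1}$. Let $\nu_i\ge2$ be the sum of the two posterior parameters of arm $i$ at time $t$, and let $\mu_i$ be its posterior mean. We omit $t$ where it is clear. Define
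$$C_i=-\operatorname{Cov}(a_i^*(\ell),\ell_i\mid\mathcal F_t)=\mathbb E[a_i^*(\ell)(\mu_i-\ell_i)\mid\mathcal F_t].$$
Monotonicity and posterior independence give $C_i\ge0$, and $|\mu_i-\ell_i|\le1$ gives $C_i\le x_i$. Given $\mathcal F_t$, the action is independent of $\ell$ and has mean $x$. Hence $r_t=\mathbb E\sum_iC_i$.

### B.2 The One-Step Decrease

Condition on $\mathcal F_t$ and $a=a(t)$. The next posterior mean $\mu_i'$ satisfies
$$\mathbb E[\mu_i'\mid\ell]=\frac{\nu_i\mu_i+a_i\ell_i}{\nu_i+a_i}.$$
Therefore $-\operatorname{Cov}(a_i^*(\ell),\mu_i')=C_ia_i/(\nu_i+a_i)$. By the law of total covariance, this is the expected decrease of $C_i$.

For any $\mathcal F_t$-measurable $\lambda>0$, Cauchy–Schwarz gives
$$\mathbb E\Big[\frac{a_i}{\lambda+a_i}\,\Big|\,\mathcal F_t\Big]\ge\frac{x_i}{\lambda+x_i+b_i},\tag{5}$$
because $\mathbb E[a_i(\lambda+a_i)\mid\mathcal F_t]\le x_i(\lambda+x_i+b_i)$. Taking $\lambda=\nu_i$, we obtain
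$$r_t-r_{t+1}\ge\mathbb E\sum_i\frac{C_ix_i}{\nu_i+x_i+b_i}\ge0.\tag{6}$$

### B.3 Using the Randomness of the Means

If $\sin^2\omega\sim\mathrm{Beta}(p,q)$ with $\omega\in(0,\pi/2)$, then $\omega$ has density proportional to $\sin^{2p-1}\omega\,\cos^{2q-1}\omega$. For $p,q\ge1$, its negative logarithm has second derivative at least $2(p+q)-2\ge p+q$. Also, $\sin^2$ is $1$-Lipschitz. By (F2), the posterior of $\ell_i$ is the law of $\theta_i(\xi_i)$ for a decreasing $\nu_i^{-1/2}$-Lipschitz map $\theta_i$.

Apply Lemma A.2 to $g(\xi)=a^*(\theta(\xi))$, whose mean is $x(t)$. Both $g_i$ and $\xi_i/\sqrt{\nu_i}+\theta_i$ are nondecreasing in $\xi_i$, and the latter depends on no other coordinate. Their covariance is thus nonnegative, which says that $c_i\ge\sqrt{\nu_i}\,C_i$.

Call arm $i$ *active* if $C_i\ge\delta$. Active arms have $c_i\ge\sqrt2\delta$ and $x_i\ge\delta$, so
$$\frac{\epsilon}{\sqrt{34\Lambda}}\sum_{i\text{ active}}C_i\sqrt{\nu_i/x_i}\le\Delta(x(t))+\Gamma_\epsilon(\ell).$$
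Take expectations, use Lemma A.1 and optimize over $\epsilon$. With $H=68\phi d\Lambda^2$, this gives
$$\mathbb E\sum_{i\text{ active}}C_i\sqrt{\nu_i/x_i}\le\sqrt{Hr_t}.\tag{7}$$

### B.4 Sum of All Terms

Split the active arms according to which of $\nu_i,x_i,b_i$ is largest. Let $r_t^\nu,r_t^x,r_t^b$ be the contributions of the three classes to $r_t$. Then $r_t\le d\delta+r_t^\nu+r_t^x+r_t^b$.

*The class of $x_i$.* By (6), $r_t^x\le3(r_t-r_{t+1})$.

*The class of $b_i$.* By (5) with $\lambda=b_i$, we have $C_i\le x_i\le3b_i\,\mathbb E[a_i/(b_i+a_i)\mid\mathcal F_t]$. Consider the rounds with $\nu_i\le b_i$. Those before the last have $\sum a_i\le b_i$, so $\sum a_i/(b_i+a_i)\le2$ over all of them. Hence $\sum_tr_t^b\le6\|b\|_1$.

*The class of $\nu_i$.* Write $C_i=(C_i\sqrt{\nu_i/x_i})^{2/3}(C_ix_i/\nu_i)^{1/3}$. Hölder's inequality, (7) and (6) give
$$(r_t^\nu)^3\le3Hr_t(r_t-r_{t+1}).$$

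If $r_t\ge2r_t^\nu$, then $r_t\le2(d\delta+r_t^x+r_t^b)$. Such rounds in $[t_0,T]$ contribute at most $2d+6r_{t_0}+12\|b\|_1$.

Every other round satisfies $r_t^2\le24H(r_t-r_{t+1})$. This implies $r_t\le24H$ and $1/r_{t+1}\ge1/r_t+1/(24H)$. Since $r_t$ is nonincreasing, the $j$th such round has $r_t\le24H/j$.

Put $S_t=\sum_{s=t}^Tr_s$ and $Q=2d+12\|b\|_1+24H(1+\log T)$. We have shown that $S_t\le6r_t+Q$ for all $t\le T$. Substituting $r_t=S_t-S_{t+1}$ gives
$$S_{t+1}-Q\le\tfrac56(S_t-Q).$$
The theorem follows because $S_1-Q\le6r_1\le6M$. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 4.1

For a general action set, draw $t$ independent actions with mean $x$. Chernoff's bound gives $\Pr(N_i<tx_i/2)\le e^{-tx_i/(8n_i)}$.

For transport, use independent roundings of $x$. Then $N_i$ is a sum of independent $[0,1]$-valued variables, some of them constant. The same bound holds with $1$ in place of $n_i$.

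For knapsack, fill half of the rounds with independent actions of mean $x$. This gives the tail bound in (1) for every item with $w_i>B/2$, since such an item has $n_i=1$.

For the other half, use Carathéodory's theorem to write $tx/2=\sum_{j=1}^{d+1}\lambda_ja^j$, with $a^j\in\mathcal A$, $\lambda_j\ge0$ and $\sum_j\lambda_j=t/2$. Play $a^j$ for $\lfloor\lambda_j\rfloor$ rounds. There remain $k\le d$ rounds and a vector $z$ with $0\le z\le tx/2$ and $\langle w,z\rangle\le kB$.

Lay $\lfloor z_i\rfloor$ copies of each item along $[0,kB]$, with equal items adjacent. Cut at the multiples of $B$ and discard every copy whose interior is cut. Each of the $k$ pieces is an action. The total shortfall is at most $d+k\le2d$, which gives the first part of (1).

If $w_i\le B/2$, no two adjacent copies of item $i$ are both discarded. At least $z_i/2-1$ copies therefore survive, and $N_i\ge tx_i/4-1$. This is at least $tx_i/8$ when $tx_i\ge16$. ∎

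### C.2 Proof of Theorem 4.2

Fix the loss distributions. Run the last epoch to its end, which can only increase the regret. There are $O(\Lambda)$ epochs, each of length $t_k=2^k\le2T$. Define
$$\epsilon_k=4\beta\sqrt{17\Lambda/t_k},\qquad G_k=\tfrac12\Gamma_{\epsilon_k}(\ell)+6\beta^2\|b\|_1/t_k,$$
and set $\gamma_1=M$ and $\gamma_{k+1}=\gamma_k/4+G_k$. We show that, with high probability, each epoch $k$ starts with
$$|\hat\Delta(y)-\Delta(y)|\le\Delta(y)/2+\gamma_k\qquad\text{for all }y\in\mathcal X.\tag{8}$$
This holds for $k=1$. Assume it for epoch $k$ and drop the index. In particular, $\Delta\le2\hat\Delta+2\gamma$ and $\hat\Delta\le\frac32\Delta+\gamma$. Products of vectors below are coordinatewise.

**Bounding the design value.** Let $\psi=\min_{\mathcal X}\Psi$ and $\hat a=a^*(\hat\ell)$. Taking $a=\hat a$ in (2) shows that $\hat\Delta\le\Psi$.

The map $x\mapsto\mathbb E\,a^*(\hat\ell-s(x)\xi-b\,s(x)^2)$ sends $\mathcal X$ to itself. It is continuous because the Gaussian law varies continuously in total variation. By Brouwer's theorem it has a fixed point $x^\circ$. Let $g(\xi)$ be the corresponding random action, and put $c_i=\mathbb E[\xi_ig_i]$. This action attains the maximum in (2) and has mean $x^\circ$, so
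$$\Psi(x^\circ)=\sum_is_i(x^\circ)c_i+\sum_ib_is_i(x^\circ)^2x_i^\circ.$$
The second sum is at most $\beta^2\|b\|_1/t$. An arm with $c_i<\sqrt2\delta$ contributes at most $\beta\sqrt{2\delta/t}\le2\beta/t$ to the first. Lemma A.2 handles the other arms and gives
$$4\Psi(x^\circ)\le\Delta(x^\circ)+\Gamma_\epsilon(\ell)+12\beta^2\|b\|_1/t\le2\Psi(x^\circ)+2\gamma+2G.$$
Hence
$$\psi\le\gamma+G.\tag{9}$$
Let $x$ now be the chosen minimizer and $s=s(x)$. By (1), the conditional expected regret of the epoch is at most
$$t\Delta(x)+2\|b\|_1\le t(2\psi+2\gamma)+2\|b\|_1\le t(4\gamma+3G).\tag{10}$$

**Bounding the estimation error.** The expectation in (2) is at most $\psi$. This has two consequences. First, by Jensen's inequality,
$$\langle bs^2,a\rangle\le\hat\Delta(a)+\psi\qquad\text{for all }a\in\mathcal A.\tag{11}$$
Second, the nonnegative variable $Z(\xi)=\max_a\{\langle s\xi,a-\hat a\rangle-\hat\Delta(a)\}$ satisfies $0<\mathbb EZ\le\psi$. Define the seminorm
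$$\|v\|=\max_{a\in\mathcal A}\frac{|\langle v,a-\hat a\rangle|}{\hat\Delta(a)+\psi}.$$
Then $\|s\xi\|\le1+(Z(\xi)+Z(-\xi))/\psi$, so $\mathbb E\|s\xi\|\le3$.

Put $\eta=1/80$. Write the error of the new estimate as $\varepsilon=\varepsilon'+\varepsilon''$. The part $\varepsilon'$ is supported on the arms with $tx_i\ge32\Lambda b_i$, and $\varepsilon''$ on the remaining arms.

On the remaining arms, $t(x_i+\delta)\le34\Lambda b_i$. So $b_is_i^2\ge c_0^2/34\ge1/\eta$ for large $c_0$. Since $|\varepsilon_i|\le1$, inequality (11) gives
$$|\langle\varepsilon'',a-\hat a\rangle|\le\eta\langle bs^2,a+\hat a\rangle\le\eta(\hat\Delta(a)+2\psi).$$

By (1), with probability at least $1-de^{-2\Lambda}$, every arm of the first kind has $N_i\ge t(x_i+\delta)/9$. Condition on such a schedule, so that $N_i^{-1/2}\le3s_i/\beta$.

A centered variable in $[-1,1]$ is dominated in convex order by a random sign, and a random sign by $N(0,\pi/2)$. Replace the independent samples one at a time, then add independent Gaussian noise to raise each standard deviation to $4s_i/\beta$. For $p\ge1$ this yields
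$$\mathbb E\|\varepsilon'\|^p\le\mathbb E\|4s\xi/\beta\|^p\le(12C_1\sqrt p/\beta)^p,$$
where the last step is (F3). Take $p=2\Lambda$ and $c_0$ large. By Markov's inequality, $\|\varepsilon'\|\le\eta$ with probability at least $1-e^{-2\Lambda}$.

**Closing the induction.** On these events, $|\langle\varepsilon,a-\hat a\rangle|\le\eta(2\hat\Delta(a)+3\psi)$ for all $a\in\mathcal A$. Apply this to $a$ and to $a^*=a^*(\ell)$, and use (8):
$$|\langle\varepsilon,a-a^*\rangle|\le3\eta\Delta(a)+\omega,\qquad\omega=\eta(4\gamma+6\psi).$$
The new estimated gap satisfies
$$\hat\Delta^+(a)=\Delta(a)+\langle\varepsilon,a-a^*\rangle+\hat\Delta^+(a^*).$$
Its minimum over $a$ is zero, so $0\le\hat\Delta^+(a^*)\le\omega$. Hence $|\hat\Delta^+-\Delta|\le3\eta\Delta+2\omega$ on $\mathcal A$, and therefore on $\mathcal X$. By (9), $2\omega\le\gamma/4+G$. This proves (8) for epoch $k+1$.

**Summing over epochs.** Some induction step fails with probability at most $T(d+1)e^{-2\Lambda}\le2/T$. Failures thus contribute $O(M)$ to the regret. The recursion for $\gamma_k$ gives
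$$\sum_kt_k\gamma_k\le4M+4\sum_kt_kG_k.$$
By (10), the regret on the fixed instance is
$$O\Big(M+\|b\|_1\Lambda^2+\sum_kt_k\Gamma_{\epsilon_k}(\ell)\Big).$$
Since $\epsilon_k^2=O(\Lambda^2/t_k)$, the two bounds of Lemma A.1 give the two claims. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 2.1

Let $D_y=\ell_{1y}-\ell_{2y}$, and let $\tau$ be the midpoint of the two middle values of $D$. The optimal action has $a^*_{1y}=n\mathbf 1\{D_y<\tau\}$. Let $\tau_y$ be the median of the other $K-1$ differences. Then $D_y-\tau$ has the sign of $D_y-\tau_y$ and at least half its magnitude. Since $\sum_ya_{1y}$ is fixed,
$$\Delta(a)=\sum_y|D_y-\tau|\,|a_{1y}-a^*_{1y}|\ge\frac12\sum_y|D_y-\tau_y|\,|a_{1y}-a^*_{1y}|.\tag{12}$$

Fix $y$ and condition on all means except $\ell_{1y}$. Put $\vartheta=\ell_{2y}+\tau_y$. Each tail of the median $\tau_y$ is at most the corresponding tail of a single symmetric difference, so $\Pr(|\tau_y|\le1/(4\phi))\ge7/16$. Hence $\vartheta$ lies in the middle half of the prior interval with probability at least $7/32$.

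On this event, compare the instances $\ell_{1y}=\vartheta\pm u$ for $0<u\le1/(8\phi)$. Let $N$ be the total number of samples from edge $(1,y)$, and put
$$S(u)=\mathbb E_+N+\mathbb E_-[nT-N].$$
Averaging (12) gives
$$R_T\ge\frac{7K}{32}\inf\int_0^{1/(8\phi)}\frac{\phi u}{2}S(u)\,du,\tag{13}$$
where the infimum is over $y$ and the conditioned values in this event.

The first action has the same law in both instances, so $S(u)\ge n$. The integral in (13) is therefore at least $n/(256\phi)$.

Both means lie in $[1/8,7/8]$. The Kullback–Leibler divergence between the two histories is thus at most $37u^2\mathbb E_+N\le37u^2S$. The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). With $E=\{N\ge nT/2\}$, it gives
$$S\ge\frac{nT}4e^{-37u^2S}.$$
Using $e^{2z}\ge ze^z$ at $z=37u^2S$, we get $S\ge\log(nTu^2)/(74u^2)$. Integrating over $u\ge(nT)^{-1/2}$ shows that the integral in (13) is also at least
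$$\frac{\phi}{592}\log_+^2\frac{nT}{64\phi^2}.\qquad∎$$

### D.2 Proof of Proposition 3.3

Almost surely, $a(t)$ and $a^*(\ell)$ are $n$ times permutation matrices. Let $U_t$ be the set of edges used before round $t$, so that $|U_t|\le(t-1)K$. Given the history, an edge's mean is still uniform when the edge is first chosen. Hence $U_t$ contains on average at most $8(t-1)$ edges with mean at most $8/K$.

The optimal assignment with independent uniform costs has expected cost below $2$ (Karp, 1987). It therefore contains on average at most $K/4$ edges with mean above $8/K$. For $t\le K/32$, it follows that $a^*(\ell)$ uses on average at least $K/2$ edges outside $U_t$.

The same is true of $a(t)$, which has the same law as $a^*(\ell)$ given $\mathcal F_t$. Each such edge costs GenCTS $n/2$ in expectation. Thus
$$r_t\ge n(K/4-2)\ge3nK/16.$$
Summing over $\lfloor K/32\rfloor\ge K/64$ rounds gives $R_T\ge nK^2/400=W/400$. ∎
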